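# Sharp all-pairs convexity inequalities in real Banach spaces with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a ball of a uniformly convex space, the convexity inequality for the squared norm can be improved by a term $t(1-t)g(\|x-y\|)$. The three-point version used by Adamu et al. for monotone inclusions keeps one of the three pairwise terms. We ask how much of all the pairwise terms can be kept at once. For $n$ points and the same $g$, the best universal factor is $n/(2(n-1))$, and nothing is lost if $g$ is quadratic. Our main result determines, for $1<p<\infty$, $p\ne2$, the sharp $n$-independent all-pairs inequalities for the $p$th power of the $L_p$ norm. They form a many-point counterpart of Hanner's inequality. Two weighted points are extremal when $p\ge3$. When $p<3$, no fixed number of points gives the sharp constant, and the extremal configuration is an explicit continuous distribution. As an application, we compute the modulus of noncompact convexity of $L_p[0,1]$, $1<p<2$, with respect to the separation measure.

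**MSC:** 46B20; 46E30; 26D15; 47H05; 31A15

**Keywords:** Uniform convexity; Jensen's inequality; Hanner's inequality; Riesz potential; Noncompact convexity

## 1 Introduction

Let $x_1,\dots,x_n$ be points of a real normed space. Let $a_1,\dots,a_n$ be *weights*, that is, positive numbers with sum one, and put $\bar x=\sum_i a_ix_i$. In a Hilbert space,

$$\|\bar x\|^2+\sum_{i<j}a_ia_j\|x_i-x_j\|^2=\sum_i a_i\|x_i\|^2. \tag{1}$$

Many convergence proofs for averaged iterations rest on (1). In Banach spaces, the usual substitute for $n=2$ is the following result of Xu [1], in which $B_r$ is the closed ball of radius $r$ about the origin.

**Theorem 1.1** *Let $X$ be uniformly convex and $r>0$. There is a continuous, strictly increasing, convex function $g$ with $g(0)=0$ such that*

$$\|tx+(1-t)y\|^2+t(1-t)g(\|x-y\|)\le t\|x\|^2+(1-t)\|y\|^2 \tag{2}$$

*for all $x,y\in B_r$ and $t\in[0,1]$.*

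In 2004, Cho et al. [2] gave a version for three points, and in 2010, Chang et al. [3] gave one for countably many. Both keep the term of a single pair. Nilsrakoo and Saejung [4] kept three of the six terms for four points, with a factor $1/3$. In 2022, to analyse an inertial Halpern-type method, Adamu et al. [5, Lemma 3.2] proved the following inequality for the duality map $J$ and Alber's functional $\phi$. We add strict convexity so that $J^{-1}$ is single-valued.

**Theorem 1.2** *Let $E$ be uniformly smooth and strictly convex, and $r>0$. There is a continuous, strictly increasing, convex $g$ with $g(0)=0$ such that*

$$\phi\big(u,J^{-1}(aJx+bJy+cJz)\big)\le a\phi(u,x)+b\phi(u,y)+c\phi(u,z)-bc\,g(\|Jy-Jz\|)$$

*for all weights $a,b,c$, all $u\in E$ and all $x,y,z\in B_r$.*

The statement in [5] has the term with coefficient $bc$, while its proof produces the term with coefficient $ab$. Each is valid by symmetry. This suggests a question: *can all the pairwise terms be kept together, as in (1), and what are the best constants?*

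For general spaces we answer this in Theorem 3.2. In particular, all three terms can be kept in Theorem 1.2, with the two-point function $g$ and the factor $3/4$.

For $L_p$ the question has a finer form: find all positive $\alpha,\beta$ for which

$$\alpha\|\bar x\|^p+\beta\sum_{i<j}a_ia_j\|x_i-x_j\|^p\le\sum_i a_i\|x_i\|^p, \tag{3}$$

or its reverse, holds for all finite weighted families. Half of this is classical. Interpolation, as used by Williams and Wells [6], gives (3) for $p\ge2$ and its reverse for $p\le2$, with the Clarkson constants $(1,2^{2-p})$; see Remark 1. In the two remaining cases there is a trade-off between $\alpha$ and $\beta$. For two equally weighted points, it is described by Hanner's inequality [7, 8].

For many points, Naor and Oleszkiewicz [9] obtained sharp comparisons between pairwise distances and distances to a centre, but these do not contain the term $\|\bar x\|^p$. The many-function inequalities of Schechtman [10] and of Carlen et al. [11] concern random signs and overlaps, respectively.

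Our main result, Theorem 3.6, gives the whole trade-off in closed form. To our knowledge it is new, as is the resulting formula for the modulus in Corollary 4.2.

The method comes from potential theory. For $p<2$, the extremal distribution is M. Riesz's balayage of a point mass onto an interval [12], after normalization. Certifying an explicit minimizer by conditional definiteness is a known technique. Frank [13] used it for an energy combining $|x-y|^p$ with a quadratic term, which corresponds to the limit of our problem in which the points are close together. The threshold $3$ also occurs there [13, 14].

## 2 Preliminaries

Let $E$ be smooth, strictly convex and reflexive, and let $\phi(u,x)=\|u\|^2-2\langle u,Jx\rangle+\|x\|^2$. Expanding gives

$$\sum_i a_i\phi(u,x_i)-\phi\Big(u,J^{-1}\sum_i a_iJx_i\Big)=\sum_i a_i\|Jx_i\|^2-\Big\|\sum_i a_iJx_i\Big\|^2. \tag{4}$$

Thus Theorem 1.2 is a statement about the squared norm of $E^*$.

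For $1<p<\infty$, $p\ne2$, put $\sigma=\operatorname{sign}(2-p)$. Let $\mathcal P$ be the set of probability laws on $\mathbb R$ with finite $p$th moment, and write

$$M(\rho)=\int|x|^p\,d\rho,\qquad I(\rho)=\iint|x-y|^p\,d\rho(x)\,d\rho(y).$$

We also use $I$ for differences of laws. A prime on a random variable denotes an independent copy. The next three lemmas are known, and we include their short proofs.

**Lemma 2.1** (cf. [15]) *Let $\rho,\nu\in\mathcal P$. Suppose that $p<2$, or that $2<p<4$ and $\rho,\nu$ have the same mean. Then $\sigma I(\rho-\nu)\le0$, with equality only if $\rho=\nu$.*

*Proof* Up to a positive constant, $|x|^p$ equals

$$\int_0^\infty\frac{1-\cos xt}{t^{p+1}}\,dt\quad(p<2),\qquad \int_0^\infty\frac{\cos xt-1+x^2t^2/2}{t^{p+1}}\,dt\quad(2<p<4).$$

Replace $x$ by $x-y$ and integrate against $\rho-\nu$ in both variables. The polynomial terms vanish. Hence $-\sigma I(\rho-\nu)$ is a positive multiple of $\int_0^\infty|\hat\rho(t)-\hat\nu(t)|^2t^{-p-1}dt$. □

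**Lemma 2.2** (cf. [6, 9]) *Let $\rho\in\mathcal P$ have mean $m$. If $p<2$, then $I(\rho)\le2M(\rho)$. If $p>2$, then $I(\rho)\ge2\int|x-m|^pd\rho$.*

*Proof* For $p<2$ use Lemma 2.1 with $\nu=\delta_0$, and for $2<p<3$ use it with $\nu=\delta_m$. For $p\ge3$, the function $k(y)=\int|x-y|^pd\rho(x)-|m-y|^p$ has $k''\ge0$, because $|\cdot|^{p-2}$ is convex. The claim is then Jensen's inequality $\int k\,d\rho\ge k(m)$. □

**Lemma 2.3** (cf. [12, 13]) *Let $1<p<3$, $p\neq2$, and put*

$$\kappa=\Gamma\big(\tfrac{p-1}2\big)\Gamma\big(\tfrac{3-p}2\big),\qquad U(u)=\int_{-1}^1|u-v|^{p-2}(1-v^2)^{(1-p)/2}\,dv.$$

*Then $U=\kappa$ on $[-1,1]$, and $\sigma(\kappa-U)\ge0$ on $\mathbb R$.*

*Proof* For $|u|<1$, substitute $v=(u+s)/(1+us)$, symmetrize in $s$, and put $z=(1-u^2)s^2/(1-s^2)$. This gives

$$U(u)=2(1-u^2)^{\frac{p-1}2}\int_0^1\frac{s^{p-2}(1-s^2)^{\frac{1-p}2}}{1-u^2s^2}\,ds=\int_0^\infty\frac{z^{\frac{p-3}2}}{1+z}\,dz=\kappa.$$

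At $u=\pm1$, $U(u)$ is a beta integral equal to $\kappa$. For $|u|>1$, compare the integrand with its value when $u$ is the nearer endpoint. □

## 3 Main results

We begin with general spaces. The first lemma distributes the weights among the pairs.

**Lemma 3.1** *Let $n\ge2$ and $c_n=n/(2(n-1))$. For any weights $a_1,\dots,a_n$ there are numbers $m_{ij}>0$, $i\ne j$, such that*

$$\sum_{j\ne i}m_{ij}\le a_i,\qquad \frac{m_{ij}m_{ji}}{m_{ij}+m_{ji}}=c_na_ia_j.$$

*Proof* Put $\theta=1-2/n$, $w_i=1/(\theta+2a_i)$ and $m_{ij}=c_na_ia_j(w_i+w_j)/w_i$. Then $1/m_{ij}+1/m_{ji}=1/(c_na_ia_j)$. Concavity of $s\mapsto s/(\theta+2s)$ gives $\sum_ja_jw_j\le1$. Therefore

$$\sum_{j\ne i}m_{ij}=c_na_i\Big(1-2a_i+\frac1{w_i}\sum_ja_jw_j\Big)\le c_n(1+\theta)a_i=a_i.\qquad\square$$

**Theorem 3.2** *Let $X$ be a real normed space satisfying (2) on $B_r$ with some $g\ge0$, and let $n\ge2$.*

(i) *For all $x_1,\dots,x_n\in B_r$ and all weights,*

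$$\|\bar x\|^2+\frac n{2(n-1)}\sum_{i<j}a_ia_j\,g(\|x_i-x_j\|)\le\sum_ia_i\|x_i\|^2. \tag{5}$$

(ii) *If $g(t)=ct^2$, then (5) holds with the factor $1$ in place of $n/(2(n-1))$.*

(iii) *No larger factor in (5) is valid for all $X$ and $g$, even if $X$ is required to be uniformly convex and $g$ to have the properties in Theorem 1.1.*

*Proof* Write $f=\|\cdot\|^2$.

(i) Put $z_{ij}=(m_{ij}x_i+m_{ji}x_j)/(m_{ij}+m_{ji})$ and $b_i=a_i-\sum_{j\ne i}m_{ij}\ge0$. Then

$$\bar x=\sum_{i<j}(m_{ij}+m_{ji})z_{ij}+\sum_ib_ix_i$$

is a convex combination. Apply Jensen's inequality to it, and apply (2) to each $z_{ij}$. By Lemma 3.1, the pair $\{i,j\}$ gains $c_na_ia_jg(\|x_i-x_j\|)$.

(ii) By homogeneity, (2) holds on all of $X$. Letting $t\to0$ gives $f(x)\ge f(y)+\langle x-y,\zeta\rangle+c\|x-y\|^2$ for $\zeta\in\partial f(y)$. Hence $\langle x-y,\xi-\zeta\rangle\ge2c\|x-y\|^2$ whenever also $\xi\in\partial f(x)$.

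Put $y_i(t)=\bar x+t(x_i-\bar x)$ and $F(t)=\sum_ia_if(y_i(t))$. Let $t>0$ be a point of differentiability of the convex function $F$, and choose $\xi_i\in\partial f(y_i(t))$. Then

$$F'(t)=\sum_ia_i\langle x_i-\bar x,\xi_i\rangle=\sum_{i<j}a_ia_j\langle x_i-x_j,\xi_i-\xi_j\rangle\ge2ct\sum_{i<j}a_ia_j\|x_i-x_j\|^2.$$

Integrate over $[0,1]$.

(iii) On $\mathbb R^n$, with Euclidean norm $|\cdot|$, define

$$N(x)=2\int_{[0,1]^n}|\langle x,\theta\rangle|\,d\theta,\qquad P(x)=\max\Big\{|x|^2,\tfrac12\Big(\sum_ix_i\Big)^2\Big\}.$$

The norm $N$ equals $1$ on $\Sigma=\operatorname{conv}\{e_1,\dots,e_n\}$. For small $\eta>0$ we use the uniformly convex norm given by

$$\|x\|^2=N(x)^2+\eta P(x)+\eta^2|x|^2.$$

For a convex function $k$, put

$$D_k(x,y)=\inf_{0<t<1}\frac{tk(x)+(1-t)k(y)-k(tx+(1-t)y)}{t(1-t)}.$$

This quantity is superadditive in $k$. Since the numerator is concave in $t$,

$$D_k(x,y)\ge k(x)+k(y)-2k\big(\tfrac{x+y}2\big). \tag{6}$$

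Let $\mathcal K=\{N\le1\}^2$, and let $\mathcal F\subset\mathcal K$ be the compact set on which the right side of (6) vanishes for $k=N^2$. It consists of the pairs with $N(x)=N(y)=N(\frac{x+y}2)$.

Equality in $N(x+y)\le N(x)+N(y)$ means that $\langle x,\theta\rangle\langle y,\theta\rangle\ge0$ on the cube. If $x$ has coordinates of both signs, then $x^\perp$ meets the interior of the cube, and equality forces $y$ to be a nonnegative multiple of $x$. So the two points of any pair in $\mathcal F$ either coincide or both lie in $s\Sigma$ for some $0<|s|\le1$.

For $x,y\in\Sigma$ we have $x-y=\sum_{i,j}x_iy_j(e_i-e_j)$. The same equality criterion now shows that $N(x-y)\le d:=N(e_1-e_2)$ on $\mathcal F$, with equality only at the pairs $\pm(e_i,e_j)$, $i\ne j$.

Fix $0<\delta<1/2$. For $(x,y)$ near one of these pairs, $P-|\cdot|^2$ vanishes at $tx+(1-t)y$ when $t\in[0,1]\setminus[\frac14,\frac34]$, and is uniformly small for $t\in[\frac14,\frac34]$. Hence $D_P\ge2-\delta$ on an open neighbourhood $\mathcal O$ of these pairs. Choose $0<d_1<d_2<d$ so that every pair in $\mathcal F$ with $N(x-y)\ge d_1$ belongs to $\mathcal O$. Put

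$$g_0(t)=(2-3\delta)\frac{(t-d_2)_+}{d-d_2}.$$

The relatively open subset

$$\mathcal V=\{N(x-y)<d_1\}\cup\big(\mathcal O\cap\{g_0(N(x-y))<2-2\delta\}\big)$$

of $\mathcal K$ contains $\mathcal F$. As $\eta\to0$, $\|\cdot\|\to N$ uniformly on bounded sets. Thus, for small $\eta$, we have $D_P(x,y)\ge g_0(\|x-y\|)$ on $\mathcal V$. On $\mathcal K\setminus\mathcal V$, (6) and compactness bound $D_{N^2}$ below by a positive constant. It follows that, for small $\eta$, (2) holds on $B_1$ with

$$g(t)=\eta g_0(t)+\eta^3t^2,$$

where the last term is supplied by $\eta^2|\cdot|^2$. This $g$ has all the required properties.

Take the points $e_i/\|e_i\|$ with equal weights. Then

$$\sum_ia_i\|x_i\|^2-\|\bar x\|^2=\frac\eta2+o(\eta),\qquad \sum_{i<j}a_ia_jg(\|x_i-x_j\|)=\frac{n-1}{2n}(2-3\delta)\eta+o(\eta).$$

Let $\eta\to0$ and then $\delta\to0$. □

The weaker factor $1/2$ in (i) already follows from the familiar refinement $f(\bar x)\le\sum_{i,j}a_ia_jf(\frac{x_i+x_j}2)$ of Jensen's inequality. Part (ii) may be folklore.

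We now turn to (3). For $\tau>0$, define constants as follows. If $1<p<3$, $p\neq2$, put $K_p=\Gamma(\frac{p-1}2)\Gamma(2-\frac p2)/\sqrt\pi$ and

$$\beta_\tau=1+\frac{p-2}{K_p}\int_\tau^\infty(\sinh s)^{1-p}\,ds,\qquad \alpha_\tau=\big(K_p\,\beta_\tau\,(\sinh\tau)^{p-2}\big)^{p-1}. \tag{7}$$

If $p\ge3$, put $s_k=\sinh(k\tau)/k$ and

$$\beta_\tau=\frac{2\sinh((p-1)\tau)}{(2\sinh\tau)^{p-1}},\qquad \alpha_\tau=\frac{s_{p-1}^{\,p-1}}{s_1\,s_{p-2}^{\,p-2}}. \tag{8}$$

For $p>2$, $\beta_\tau$ decreases strictly from $\infty$ to $1$. Indeed, this is clear in (7), and in (8) the logarithmic derivative is $(p-1)(\coth((p-1)\tau)-\coth\tau)<0$. For $p<2$, $\beta_\tau$ increases strictly from $0$ to $1$; the limit at zero follows from (12) below.

Fix $\beta>0$ with $\sigma(1-\beta)>0$, and set

$$G(\rho)=M(\rho)-\frac\beta2I(\rho),\qquad h_\nu(x)=|x|^p-\beta\int|x-y|^p\,d\nu(y).$$

For $\rho,\nu\in\mathcal P$, expansion gives

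$$G(\rho)-G(\nu)=\int h_\nu\,d(\rho-\nu)-\frac\beta2I(\rho-\nu). \tag{9}$$

Three lemmas prepare the main theorem.

**Lemma 3.3** *Among the laws in $\mathcal P$ with a given mean $m$, the functional $\sigma G$ attains its minimum. The same holds among such laws supported on at most $n$ points.*

*Proof* By Lemma 2.2, $\sigma G\ge(1-\beta)M$ if $p<2$, and $\sigma G\ge\beta(M^{1/p}-|m|)^p-M$ if $p>2$. A minimizing sequence therefore has bounded $p$th moments. A subsequence converges weakly, together with its moments of order less than $p$, and the limit belongs to the same class.

For some constant $C$,

$$\big||x-y|^p-|x|^p-|y|^p\big|\le C R(x,y),\qquad R(x,y)=|x|^{p-1}|y|+|x||y|^{p-1}.$$

Since $\sigma(1-\beta)>0$, the continuous function

$$\sigma\big(|x|^p+|y|^p-\beta|x-y|^p\big)+\beta CR(x,y)$$

is nonnegative. Its integral against $\rho\otimes\rho$ is therefore weakly lower semicontinuous in $\rho$. This integral is $2\sigma G(\rho)$ plus a multiple of the product of the absolute moments of orders $1$ and $p-1$. That product converges along the subsequence, so the limit is a minimizer. □

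**Lemma 3.4** *Let $Y$ have law $\nu$, with compact support in $(0,\infty)$. If $h_\nu'$ is constant on the support, then $G(\nu)=\mathbb EY\cdot\mathbb EY^{p-1}$.*

*Proof* Antisymmetry of $|Y-Y'|^{p-1}\operatorname{sign}(Y-Y')$ gives $\mathbb Eh_\nu'(Y)=p\,\mathbb EY^{p-1}$ and $\mathbb E[Yh_\nu'(Y)]=p\,G(\nu)$. Now use that $h_\nu'(Y)$ is constant. □

**Lemma 3.5** *Let $1<p<3$, $p\ne2$, and $\beta=\beta_\tau$. Then*

$$d\nu_\tau(y)=\frac{\big[(y-e^{-\tau})(e^\tau-y)\big]^{(1-p)/2}}{\kappa\,\beta_\tau\,y}\,dy,\qquad e^{-\tau}<y<e^\tau, \tag{10}$$

*is a probability law. If $Y$ has this law, then*

$$m_\tau:=\mathbb EY=\frac{(\sinh\tau)^{2-p}}{K_p\beta_\tau},\qquad \mathbb EY^{p-1}=1,\qquad M_\tau:=\mathbb EY^p=(p-1)\cosh\tau+(2-p)m_\tau. \tag{11}$$

*Moreover, $\sigma h_{\nu_\tau}$ is convex on $\mathbb R$ and affine on $[e^{-\tau},e^\tau]$.*

*Proof* On $(e^{-\tau},e^\tau)$, put $Q(y)=2y\cosh\tau-1-y^2$, $w=Q^{(1-p)/2}$ and $W_k=\int y^kw(y)\,dy$. The interval is invariant under $y\mapsto1/y$, and $w(1/y)=y^{p-1}w(y)$. Hence $W_k=W_{p-3-k}$. The substitution $y=\cosh\tau+v\sinh\tau$ gives

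$$W_k=(\sinh\tau)^{k+2-p}\int_{-1}^1(\coth\tau+v)^k(1-v^2)^{(1-p)/2}\,dv.$$

For $k=0$ this is a beta integral, so $W_{p-3}=W_0=(\kappa/K_p)(\sinh\tau)^{2-p}$. For $k=p-2$, differentiation gives

$$\frac{dW_{p-2}}{d\tau}=\frac{(2-p)W_{p-3}}{\sinh\tau}=\frac{(2-p)\kappa}{K_p}(\sinh\tau)^{1-p}.$$

Also, $W_{p-2}=U(-\coth\tau)\to U(-1)=\kappa$ as $\tau\to\infty$. Therefore

$$W_{-1}=W_{p-2}=U(-\coth\tau)=\kappa\beta_\tau. \tag{12}$$

This proves the normalization and the first two formulas in (11). Integrating the derivative of $y^{p-2}Q^{(3-p)/2}$, a function that vanishes at both endpoints, gives

$$W_{p-1}=(p-1)\cosh\tau\;W_{p-2}+(2-p)W_{p-3}.$$

This is the third formula.

Write $h=h_{\nu_\tau}$. Since $|x|^{p-2}$ is locally integrable, $h'$ is locally absolutely continuous. For almost every $x$, the substitution $y\mapsto1/y$ gives

$$\frac{h''(x)}{p(p-1)}=|x|^{p-2}-\frac1\kappa\int|x-y|^{p-2}\frac{w(y)}y\,dy=|x|^{p-2}\Big[1-\frac1\kappa U\Big(\frac{1/x-\cosh\tau}{\sinh\tau}\Big)\Big].$$

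The last assertion now follows from Lemma 2.3. □

**Theorem 3.6** *Let $1<p<\infty$, $p\ne2$, and $\tau>0$. Let $\alpha_\tau,\beta_\tau$ be given by (7) or (8), and let $L_p(\mu)$ be a nonzero real $L_p$ space.*

(i) *If $p<2$, then for every $n$, all weights and all $x_1,\dots,x_n\in L_p(\mu)$,*

$$\alpha_\tau\Big\|\sum_ia_ix_i\Big\|^p+\beta_\tau\sum_{i<j}a_ia_j\|x_i-x_j\|^p\le\sum_ia_i\|x_i\|^p. \tag{13}$$

*If $p>2$, the reverse inequality holds.*

(ii) *With $\beta_\tau$ fixed, $\alpha_\tau$ is the best constant valid for all $n$ and all weights.*

(iii) *If $p\ge3$, equality is attained by two suitably weighted points with $\bar x\ne0$. If $p<3$, then for each fixed $n$ a strictly better constant than $\alpha_\tau$ is valid for all weights.*

*Proof* Take $\beta=\beta_\tau$. We prove the scalar inequality

$$\sigma\Big(G(\rho)-\alpha_\tau\Big|\int x\,d\rho\Big|^p\Big)\ge0,\qquad\rho\in\mathcal P, \tag{14}$$

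and find a law $\nu_\tau$ with positive mean that gives equality. Part (i) then follows by applying (14) to $\sum_ia_i\delta_{x_i(\omega)}$ and integrating in $\omega$.

For laws of mean zero, (14) follows from Lemma 2.2. By homogeneity, it remains to consider any one nonzero value of the mean.

*Case 1: $p<3$.* Let $\nu_\tau$ be the law (10), and let $\rho$ have mean $m_\tau$. By Lemma 3.5 and Jensen's inequality,

$$\sigma\int h_{\nu_\tau}\,d\rho\ge\sigma h_{\nu_\tau}(m_\tau)=\sigma\int h_{\nu_\tau}\,d\nu_\tau.$$

So (9) and Lemma 2.1 give $\sigma G(\rho)\ge\sigma G(\nu_\tau)$, with equality only for $\rho=\nu_\tau$. By Lemma 3.4 and (11),

$$G(\nu_\tau)=m_\tau=\alpha_\tau m_\tau^p.$$

This proves (14).

Approximating $\nu_\tau$ weakly by finitely supported laws on $[e^{-\tau},e^\tau]$ proves (ii), already in a one-dimensional subspace.

For fixed $n$, Lemma 3.3 gives a minimizer among the laws of mean $m_\tau$ supported on at most $n$ points. It differs from $\nu_\tau$, so its value of $\sigma G$ is strictly larger. Homogeneity and integration in $\omega$ give (iii).

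*Case 2: $p>3$.* Here $\beta>1$. By Lemma 3.3, some $\nu$ maximizes $G$ among the laws of mean $1$. Put $h=h_\nu$. Applying (9) to $\nu+t(\rho-\nu)$ and letting $t\downarrow0$ shows that $\int h\,d\rho\le\int h\,d\nu$ for every $\rho\in\mathcal P$ of mean $1$.

Since $h(x)\le|x|^p-\beta|x-1|^p$, the function $h$ is bounded above. Its concave envelope is therefore finite, and its value at $1$ is at most $\int h\,d\nu$. Let $\ell$ be a supporting affine function of the envelope at $1$. Then $h\le\ell$ and $\int(\ell-h)\,d\nu\le0$. Hence

$$h=\ell\quad\text{and}\quad h'=\ell'\qquad\text{on }\operatorname{supp}\nu. \tag{15}$$

Now $h\in C^2(\mathbb R)$, $h''(0)<0$, and for $x\ne0$,

$$h''(x)=p(p-1)|x|^{p-2}\psi(1/x),\qquad \psi(u)=1-\beta\int|1-uy|^{p-2}\,d\nu(y).$$

Because $p>3$ and $\nu\ne\delta_0$, the function $\psi$ is strictly concave. So $h''$ has at most two zeros. If the support had three points, (15) and Rolle's theorem would give five zeros of $h'-\ell'$ and four of $h''$. Also $\nu\ne\delta_1$, since otherwise $h''(1)>0$ at a maximum of $h-\ell$. Thus

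$$\nu=(1-t)\delta_{y_1}+t\delta_{y_2},\qquad y_1<1<y_2,\quad 0<t<1.$$

The equation $h'(y_1)=h'(y_2)$ reads

$$\beta(y_2-y_1)^{p-1}=y_2^{p-1}-|y_1|^{p-1}\operatorname{sign}y_1. \tag{16}$$

Since $\beta>1$, this forces $y_1>0$. Dilate the law so that $y_1y_2=1$, keep the notation, and call the new mean $m$. Condition (15) is preserved. By (16) and the strict monotonicity of $\beta_\tau$, we have $y_1=e^{-\tau}$ and $y_2=e^\tau$. Denote this law by $\nu_\tau$.

Condition (15) also gives $h(y_2)-h(y_1)=\frac12(y_2-y_1)(h'(y_1)+h'(y_2))$. Using (16) and $m=\cosh\tau+(2t-1)\sinh\tau$, this becomes

$$\sinh p\tau-p\sinh\tau\cosh((p-1)\tau)=(p-2)(m-\cosh\tau)\sinh((p-1)\tau).$$

The addition formulas give $m=s_{p-2}/s_{p-1}$. At $y=e^{\pm\tau}$ we have

$$y^{p-1}\sinh\tau=y\sinh((p-1)\tau)-\sinh((p-2)\tau),$$

so $\int y^{p-1}d\nu_\tau=s_{p-2}/s_1$. By Lemma 3.4,

$$\frac{G(\nu_\tau)}{m^p}=m^{1-p}\,\frac{s_{p-2}}{s_1}=\alpha_\tau.$$

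Since $\nu_\tau$ maximizes $G$ among the laws of mean $m$, this proves (14), (ii) and (iii).

*Case 3: $p=3$.* Let $p\downarrow3$ in Case 2. This gives (14) for compactly supported laws, and hence for all laws by truncation. Equality holds for the limiting law $\nu_\tau$ on $\{e^{-\tau},e^\tau\}$, whose mean is $1/\cosh\tau$. □

*Remark 1* Theorem 3.6 completes the solution of problem (3).

- As $\tau\to\infty$, $\alpha_\tau\to0$ for $p<2$ and $\alpha_\tau\to\infty$ for $p>2$. So, in the directions treated in Theorem 3.6, the positive values of $\beta$ not of the form $\beta_\tau$ admit no $\alpha\in(0,\infty)$.
- For the other two directions, consider $TZ=(\mathbb EZ,(Z-Z')/2)$. Give its target a unit atom together with twice the product measure. Then $T$ is an isometry on $L_2$ and a contraction on $L_\infty$. The Riesz–Thorin theorem gives (3) with $(\alpha,\beta)=(1,2^{2-p})$ for $p\ge2$. Duality and $T^*T=\mathrm{Id}$ give the reverse for $p\le2$. The choices $x_1=\pm x_2$ with equal weights show that neither constant can be improved.

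## 4 Applications and numerical illustrations

### 4.1 Application to averaged iterations

**Corollary 4.1** *Let $E$ be uniformly smooth and strictly convex, and let $g\ge0$ satisfy (2) on the ball of radius $r$ in $E^*$. For $n\ge2$, $u\in E$, $x_1,\dots,x_n\in B_r$ and all weights,*

$$\phi\Big(u,J^{-1}\sum_ia_iJx_i\Big)\le\sum_ia_i\phi(u,x_i)-\frac n{2(n-1)}\sum_{i<j}a_ia_j\,g(\|Jx_i-Jx_j\|).$$

*If $E=L_q$ with $2\le q<\infty$, one may instead subtract $\frac1{q-1}\sum_{i<j}a_ia_j\|Jx_i-Jx_j\|^2$, for arbitrary $x_i\in E$. The constant $1/(q-1)$ is optimal in $L_q[0,1]$.*

*Proof* Combine (4) with Theorem 3.2. For the second statement, take $p=q/(q-1)$. The space $L_p$ satisfies (2) with $g(t)=(p-1)t^2$, and this constant is optimal in $L_p[0,1]$ [1, 8]. □

For example, let $T_1,\dots,T_n$ be resolvents of maximal monotone operators with a common zero $u$, so that $\phi(u,T_ix)\le\phi(u,x)$. Consider

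$$w_{k+1}=J^{-1}\Big(\frac12Jw_k+\frac1{2n}\sum_{i=1}^nJT_iw_k\Big).$$

All the points $w_k$ and $T_iw_k$ lie in $B_r$ with $r=\|u\|+\phi(u,w_0)^{1/2}$. Corollary 4.1 and telescoping give

$$\sum_{k\ge0}\frac1n\sum_{i=1}^ng(\|Jw_k-JT_iw_k\|)\le8\,\phi(u,w_0).$$

The one-pair inequality gives only $4n\,\phi(u,w_0)$ for this sum.

### 4.2 Application to the geometry of $L_p$

The modulus of noncompact convexity with respect to the separation measure is

$$\Delta_X(\varepsilon)=\inf\big\{1-\operatorname{dist}(0,\operatorname{conv}\{x_k\})\big\},$$

where the infimum runs over infinite sequences in the unit ball with $\|x_j-x_k\|\ge\varepsilon$ for $j\ne k$. It quantifies Huff's near uniform convexity [16] and is used in metric fixed point theory; see [17, 18] for this and related moduli. For $\ell_p$ it equals $1-(1-\varepsilon^p/2)^{1/p}$ [17].

Let $Y$ have the extremal law $\nu_\tau$ from the proof of Theorem 3.6, and put

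$$\varepsilon_\tau=\frac{\|Y-Y'\|_p}{\|Y\|_p},\qquad d_\tau=\frac{\mathbb EY}{\|Y\|_p}.$$

Equality in (14) says that

$$\alpha_\tau d_\tau^p+\tfrac12\beta_\tau\varepsilon_\tau^p=1. \tag{17}$$

For $p<3$, these quantities are given explicitly by (11):

$$\varepsilon_\tau^p=\frac{2(M_\tau-m_\tau)}{\beta_\tau M_\tau},\qquad d_\tau=\frac{m_\tau}{M_\tau^{1/p}}. \tag{18}$$

**Corollary 4.2** *Let $X=L_p[0,1]$, $1<p<\infty$, $p\ne2$. Every number in $(0,2^{1/p})$ equals $\varepsilon_\tau$ for some $\tau>0$.*

(i) *If $p<2$, then $\Delta_X(\varepsilon_\tau)=1-d_\tau$. In particular, as $\varepsilon\to0$,*

$$\Delta_X(\varepsilon)\sim\frac{p-1}{2(4-p)}\Big(\frac{4-p}{2(p-1)K_p}\Big)^{2/p}\varepsilon^2.$$

(ii) *If $p>2$, the least value of $\operatorname{dist}(0,\operatorname{conv}S)$ over nonempty sets $S$ of unit vectors with $\operatorname{diam}S\le\varepsilon_\tau$ is $d_\tau$.*

*Proof* The function $\varepsilon_\tau$ is continuous and positive, and it tends to $0$ as $\tau\to0$. As $\tau\to\infty$,

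$$\alpha_\tau d_\tau^p=\frac{\mathbb EY\cdot\mathbb EY^{p-1}}{\mathbb EY^p}\to0.$$

For $p<3$ this follows from (11). For $p\ge3$ it follows from $\mathbb EY\to0$, because $\mathbb EY^{p-1}=s_{p-2}/s_1\ge1$ implies $\mathbb EY^p\ge\mathbb EY^{p-1}$. By (17), $\varepsilon_\tau\to2^{1/p}$, which proves the first claim.

Realize independent copies of $Y/\|Y\|_p$ on $[0,1]$. They are unit vectors at mutual distance $\varepsilon_\tau$. Each convex combination of them has integral $d_\tau$, and their averages converge in $L_p$ to the constant $d_\tau$. So their convex hull has distance exactly $d_\tau$ from the origin.

Conversely, let $p<2$ and let $(x_k)$ be an $\varepsilon_\tau$-separated sequence in the unit ball. By (13),

$$\alpha_\tau\Big\|\frac1n\sum_{k\le n}x_k\Big\|^p\le1-\frac{\beta_\tau}2\Big(1-\frac1n\Big)\varepsilon_\tau^p.$$

By (17), the right side tends to $\alpha_\tau d_\tau^p$. This proves the formula in (i).

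If $p>2$, the reverse of (13) gives $1\le\alpha_\tau\|\bar x\|^p+\frac12\beta_\tau\varepsilon_\tau^p$ for every $\bar x\in\operatorname{conv}S$. Hence $\|\bar x\|\ge d_\tau$, which proves (ii).

Finally, for $p<2$ we have $K_p\beta_\tau=(2-p)\int_0^\tau(\sinh s)^{1-p}ds\sim\tau^{2-p}$ as $\tau\to0$, and

$$m_\tau=1+\frac{2-p}{2(4-p)}\tau^2+O(\tau^4).$$

Then (11) and (18) give

$$1-d_\tau\sim\frac{(p-1)\tau^2}{2(4-p)},\qquad \varepsilon_\tau^p\sim\frac{2(p-1)K_p}{4-p}\,\tau^p.$$

Eliminating $\tau$ gives the asymptotic formula. □

### 4.3 Explicit cases

For $p=3$ and $p=4$, the parameter can be eliminated from (8). For each $\beta>1$, the best constant in the reverse of (3) is

$$\alpha=\frac{\beta^2}{\beta^2-1}\quad(p=3),\qquad \alpha=\frac{4\beta^3}{(\beta-1)^2(4\beta-1)}\quad(p=4).$$

For $p=3/2$, the substitution $u=\sinh s$ turns $(\sinh s)^{-1/2}ds$ into $(u+u^3)^{-1/2}du$, which is invariant under $u\mapsto1/u$. So $\sinh\tau=1$ gives $\beta_\tau=1/2$, and in $L_{3/2}$ we obtain

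$$\frac{\Gamma(1/4)}{\sqrt{8\sqrt\pi}}\,\|\bar x\|^{3/2}+\frac12\sum_{i<j}a_ia_j\|x_i-x_j\|^{3/2}\le\sum_ia_i\|x_i\|^{3/2}.$$

The first coefficient, approximately $0.9628$, is the best one valid for all $n$. The same $\tau$ gives $\varepsilon_\tau\approx0.662$ and $\Delta_{L_{3/2}}(\varepsilon_\tau)\approx0.0686$.

### 4.4 Discussion and conclusion

*Discussion* The change at $p=3$ is visible in (10). The density has endpoint singularities of order $(p-1)/2$, and at $p=3$ they cease to be integrable and are replaced by two atoms. For $p<3$, $p\ne2$, and fixed $n$, Theorem 3.6 shows that the best constant is strictly better than $\alpha_\tau$ and tends to it as $n\to\infty$. We have not computed these fixed-$n$ constants.

*Conclusion* All pairwise terms can be kept in the inequality of Adamu et al., with the factor $n/(2(n-1))$, which is the best universal factor for the underlying norm inequality. For the $p$th power of the $L_p$ norm, the best $n$-independent constants in the directions not covered by the Clarkson-type inequalities are (7) and (8). For $1<p<2$, they determine the separation modulus of noncompact convexity of $L_p[0,1]$.
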